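# Minimax Adaptive Dynamic Regret of Infinite-horizon Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon Markov decision processes (MDPs) with adversarial losses, full information, and a known transition kernel with mixing time $\tau$. Zhao, Li and Zhou (2022) proved a dynamic regret bound of $\widetilde O(\sqrt{\tau T(1+\tau P_T)}+\tau^2P_T)$, where $P_T$ is the path length of the compared policies. They left open whether $T$ can be replaced by a quantity that is small for predictable losses. We give a parameter-free algorithm with dynamic regret
$$O\Big(\tau+\sqrt{\min\{T,\tau^2V_T\}\cdot\min\{T,\ \tau(1+\tau P_T)\log(|X||A|)\}}\Big),$$
where $V_T=\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|_\infty^2$ and $X,A$ are the state and action spaces. We construct MDPs on which this rate is optimal up to a universal constant, jointly in $T$, $V_T$, $P_T$, $\tau$ and $\log(|X||A|)$. The algorithm can also exploit arbitrary loss predictions that arrive $O(\tau\log(T/\tau))$ rounds ahead, and we show that a window of this order is necessary.

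## 1 Introduction

Online MDPs model sequential decisions in which an action affects both the present loss and the future state (Even-Dar et al., 2009). In round $t\in[T]$, a learner in state $x_t$ takes an action $a_t$, pays $\ell_t(x_t,a_t)$, sees the whole function $\ell_t$, and moves according to a known kernel $P$. In a changing environment no single policy need be good throughout. A suitable measure is then the *dynamic regret*
$$\operatorname{D-Regret}_T(\pi^c_{1:T})=\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\mathbb E\sum_{t=1}^T\ell_t(x^c_t,a^c_t),\tag{1}$$
where $(x^c_t,a^c_t)$ is the trajectory of an arbitrary policy sequence $\pi^c_1,\dots,\pi^c_T$. Bounds on (1) depend on the path length $P_T=\sum_{t\ge2}\|\pi^c_t-\pi^c_{t-1}\|_{1,\infty}$.

Zhao et al. (2022) bounded (1) in two episodic models and in infinite-horizon MDPs. Their episodic bounds improve when the losses are predictable, but their infinite-horizon bound (their Theorem 8) does not. It rests on a reduction to prediction with switching costs, and they gave evidence that this surrogate admits no adaptive bound. They left the question for the MDP itself open.

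We answer it affirmatively and determine the optimal rate. Predictability is measured by
$$W_T=\min_{\theta_1,\dots,\theta_T}\Big\{\sum_{t=1}^T\|\ell_t-\theta_t\|_\infty^2+\tau^2\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_\infty^2\Big\},\tag{2}$$
which is small when the losses stay near some slowly moving trend. Choosing $\theta_t=\ell_t$ or a constant sequence gives
$$W_T\le\min\{T/4,\ \tau^2V_T,\ Q_T\},\qquad V_T=\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|^2_\infty,\quad Q_T=\min_\theta\sum_t\|\ell_t-\theta\|_\infty^2 .$$
Our main theorem replaces $T$ by $W_T$ and removes both the factor $\log T$ and the term $\tau^2P_T$. The algorithm needs neither $W_T$ nor $P_T$ as input. Table 1 lists the consequences.

| Losses | This paper | Zhao et al. (2022) |
|---|---|---|
| Arbitrary | $\tau+\sqrt{\tau TC_T}$ [Theorem 2] | $\sqrt{\tau T(\log(\lvert X\rvert\lvert A\rvert)+\tau P_T\log T)}+\tau^2P_T$ |
| Slowly varying | $\tau+\tau^{3/2}\sqrt{V_TC_T}$ [Theorem 2] | open |
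| Small variance | $\tau+\sqrt{\tau Q_TC_T}$ [Theorem 2] | open |
| Predicted with squared error $E_T$ | $\tau+\sqrt{\tau E_TC_T}$ [Theorem 4] | open |

*Table 1. Dynamic regret up to universal constants, with $C_T=(1+\tau P_T)\log(|X||A|)$. Theorems 3 and 5 give lower bounds.*

**Technical contributions.**

- We plan over actual trajectory distributions rather than stationary ones. Online learning is applied only to the Bellman residuals of the plans, so no switching cost arises.
- Perturbing a plan changes its value function, which creates further residuals. We control this feedback with a self-tuned penalty weight, at the price of a constant factor.
- Our hard instance uses long corridors, so that the learner cannot profit from smooth losses. It also lets a policy change of size $O(1/\tau)$ redirect a constant fraction of the occupancy.

**Notations.** The span of a vector is $\operatorname{sp}(v)=\max v-\min v$. For distributions $p,p'$ we have $|\langle p-p',v\rangle|\le\frac12\|p-p'\|_1\operatorname{sp}(v)$. We write $\|\pi-\pi'\|_{1,\infty}=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$ and $\kappa=\max\{2,\ln(|X||A|)\}$. The symbols $O$ and $\Omega$ hide universal constants only.

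**Organization.** Section 2 discusses earlier work. Section 3 gives the algorithm and the bounds, and Section 4 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Online Adversarial MDPs

**Static and dynamic regret.** Even-Dar et al. (2009) introduced the uniformly mixing model, and Zimin and Neu (2013) developed mirror descent over occupancy measures. The closest work to ours is Zhao et al. (2022), whose model and regret we adopt. Li et al. (2024) extended the episodic theory to linear mixture MDPs with unknown transitions.

**Predictable losses.** Li and Li (2019) bound the regret against the offline optimum by a total variation of the rewards. Zhang et al. (2025) analyze planning with forecasts through span contraction. Their regret decays exponentially with the window when forecasts are exact, and is linear in the accumulated error otherwise. Mhaisen and Iosifidis (2024) obtain square-root dependence on squared prediction errors for static regret in linear control. They also avoid switching costs, by using costs that separate additively over past decisions. MDP costs do not separate in this way over past policies.

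**Discussion.** Suppose that $\tau$, $|X||A|$ and $P_T$ are constant and the losses move by $T^{-1/2}$ per round. Then the total variation and the bound of Zhao et al. (2022) are both at least of order $\sqrt T$, while our bound is $O(1)$. We know of no earlier bound of order $\sqrt{V_T}$ in this model, even for static regret.

### 2.2 Non-stationary Online Learning

Path-length bounds originate with Zinkevich (2003). Zhang et al. (2018) attained the optimal rate with an ensemble of step sizes, and Zhao et al. (2023) extended this to switching costs. Variation bounds and optimism were developed by Chiang et al. (2012) and Rakhlin and Sridharan (2013).

Several of our ingredients have precedents.

- Feeding a learner the subgradient of a distance penalty follows Cutkosky and Orabona (2018). Cutkosky (2019) obtained optimism from a non-optimistic learner by a black-box reduction.
- The telescoping of value functions is potential-based shaping (Ng et al., 1999).
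- The energy inequality for our penalty weight is the one behind the robustness of least mean squares (Hassibi et al., 1996).
- Alternating copies of a learner to handle delay is due to Weinberger and Ordentlich (2002).
- Lemma 2 assembles standard tools: $p$-norm updates (Gentile, 2003), a step-size ensemble, and recursive binary mixing as in Pasteris et al. (2024).

## 3 Infinite-horizon MDPs

### 3.1 Problem Setup

The sets $X$ and $A$ are finite, with $|A|\ge2$. The kernel $P$ and the initial distribution are known, and both trajectories in (1) start from that distribution. The losses $\ell_t\in[0,1]^{X\times A}$ are fixed in advance.

**Definition 1 (Uniform mixing).** There is $\tau\ge1$ such that, with $\gamma=e^{-1/\tau}$, every policy $\pi$ and all state distributions $\mu,\mu'$ satisfy $\|(\mu-\mu')P^\pi\|_1\le\gamma\|\mu-\mu'\|_1$.

We will use $1/(1-\gamma)\le2\tau$ and $1/(1-\gamma^2)\le3\tau/2$. Let $q^\pi$ be the stationary state-action distribution of $\pi$, and let $\bar P_T=\sum_{t\ge2}\|q^{\pi^c_t}-q^{\pi^c_{t-1}}\|_1$. Lemma 12 of Zhao et al. (2022) states that
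$$\bar P_T\le(\tau+2)P_T.\tag{3}$$

**Bellman operator.** For a cost $c\in\mathbb R^{X\times A}$, put
$$(\mathcal T_cv)(x)=\min_a\Big\{c(x,a)+\sum_{x'}P(x'|x,a)v(x')\Big\}.$$
The following is a form of the classical span contraction (Puterman, 1994).

**Lemma 1.** For all $c,c',v,v'$, we have $\operatorname{sp}(\mathcal T_cv-\mathcal T_{c'}v')\le\operatorname{sp}(c-c')+\gamma\operatorname{sp}(v-v')$.

**Blocks and flows.** Let $B=\lceil8\tau\rceil\le9\tau$ and $K=\lfloor T/B\rfloor-1$. Block $k\in\{0,\dots,K\}$ consists of rounds $kB+1,\dots,kB+B$. We assume $K\ge1$, since otherwise every algorithm has regret at most $18\tau$.

A *block cost* is a tuple $f=(f_1,\dots,f_{B+1})$, with stage costs $f_1,\dots,f_B\in\mathbb R^{X\times A}$ and a terminal cost $f_{B+1}\in\mathbb R^X$. Its value function is $J(f)=\mathcal T_{f_1}\cdots\mathcal T_{f_B}f_{B+1}$.

A *flow* from $\mu$ is a tuple $\nu$ of state-action distributions $\nu_1,\dots,\nu_B$ and a state distribution $\nu_{B+1}$. The state marginal of $\nu_1$ must be $\mu$, and that of $\nu_{i+1}$ must be $\sum_{x,a}\nu_i(x,a)P(\cdot|x,a)$. Flows from $\mu$ form a polytope $\mathcal F(\mu)$. Each is realized by the policies $\pi_i(a|x)\propto\nu_i(x,a)$. With $\langle\nu,f\rangle=\sum_i\langle\nu_i,f_i\rangle$, dynamic programming gives
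$$\min_{\nu\in\mathcal F(\mu)}\langle\nu,f\rangle=\langle\mu,J(f)\rangle.\tag{4}$$

Set $\omega_i=1/(2B)$ for $i\le B$ and $\omega_{B+1}=1/2$. For a block cost $f$ and tuples of distributions $\nu,w$, define
$$\|f\|^2=\sum_{i=1}^{B+1}\frac{\operatorname{sp}(f_i)^2}{\omega_i},\qquad \operatorname{dist}(\nu,w)^2=\sum_{i=1}^{B+1}\omega_i\Big(\tfrac12\|\nu_i-w_i\|_1\Big)^2 .$$
Then $\|\cdot\|$ is a seminorm and $\operatorname{dist}\le1$. By Cauchy–Schwarz,
$$\langle\nu-w,f\rangle\le\operatorname{dist}(\nu,w)\,\|f\|.\tag{5}$$

### 3.2 Reduction to Online Learning of Residuals

Before block $k\ge1$ the algorithm forms a *forecast* $f_k$. This is a block cost with stage costs in $[0,1]^{X\times A}$ and with $\operatorname{sp}(f_{k,B+1})\le1/(1-\gamma)$. It may depend on past losses and external predictions, but not on the sampled trajectory. We also define $f_{K+1}$, for the analysis only. The forecast errors are
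$$e_k=\big\|(\ell_{kB+1},\dots,\ell_{kB+B},J(f_{k+1}))-f_k\big\|,\qquad\mathcal E=\sum_{k=1}^Ke_k^2 .$$
Sections 3.3 and 3.4 give two choices of forecasts. The rest of the algorithm has three parts.

**Planner.** Let $\mu_k$ be the learner's state distribution at the start of block $k$. The planner receives a weight $S_{k-1}\ge0$ and a *reference* $w_k$, which is a tuple of distributions that need not be a flow. It computes
$$\nu_k\in\arg\min_{\nu\in\mathcal F(\mu_k)}\ \langle\nu,f_k\rangle+\frac{S_{k-1}}2\operatorname{dist}(\nu,w_k)^2 .\tag{6}$$
By the optimality condition for convex programs, the penalty has a subgradient $y_k$ at $\nu_k$ such that $\nu_k$ minimizes $\langle\nu,f_k+y_k\rangle$ over $\mathcal F(\mu_k)$. Put
$$U_k=J(f_k+y_k),\qquad\xi_k=(\ell_{kB+1},\dots,\ell_{kB+B},U_{k+1})-f_k-y_k,\tag{7}$$
with $y_{K+1}=0$. The *residual* $\xi_k$ is the difference between the block cost that materializes and the one for which the plan was optimal.

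**Reference learner.** The references are trained on the residuals with the following algorithm.

**Lemma 2.** Let $\mathcal K$ be a nonempty compact convex subset of a probability simplex with at most $|X||A|$ coordinates. There is a deterministic online algorithm whose outputs $w_s\in\mathcal K$ satisfy, for all real vectors $g_1,\dots,g_n$ and all $u_1,\dots,u_n\in\mathcal K$,
$$\sum_{s=1}^n\langle w_s-u_s,g_s\rangle\le7\sqrt{\kappa\Big(1+\sum_{s=2}^n\|u_s-u_{s-1}\|_1\Big)\sum_{s=1}^n\operatorname{sp}(g_s)^2}.$$

The residual $\xi_k$ is known only after block $k+1$ has been planned. We therefore run two copies of this algorithm for each coordinate $i\in[B+1]$, one for even blocks and one for odd blocks.

**Penalty weight.** With $\delta_k=\operatorname{dist}(\nu_k,w_k)$ and $S_0=0$, set
$$S_k=(1-\delta_k^2/2)\,S_{k-1}+2\delta_ke_k.\tag{8}$$
The weight rises when the plan departs from the reference and the forecast is poor. It falls when such a departure is backed by a good forecast.

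> **Algorithm 1: Planning with Residual Tracking**
>
> Play the uniform policy in block $0$ and compute $\mu_1$. For $k=1,\dots,K$:
>
> 1. Form $f_k$. If $k\ge2$, compute $e_{k-1}$ and $S_{k-1}$.
> 2. Obtain $w_k$ from the copies with the parity of $k$.
> 3. Solve (6) to obtain $\nu_k$, $y_k$ and $U_k$.
> 4. If $k\ge2$, send the coordinates of $\xi_{k-1}$ to the copies with the parity of $k-1$.
> 5. In round $kB+i$, play $\pi(a|x)\propto\nu_{k,i}(x,a)$. Set $\mu_{k+1}=\nu_{k,B+1}$.
>
> Play arbitrarily after block $K$.

Step 3 requires a primal-dual solution of one convex quadratic program with $O(\tau|X||A|)$ variables. No computed quantity depends on the sampled trajectory, so $\nu_{k,i}$ is exactly the law of $(x_{kB+i},a_{kB+i})$.

The next lemma is the core of the analysis. It says that the plans do almost as well as the references on the residuals, and that the residuals stay comparable to the forecast errors.

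**Lemma 3.** For any sequence of references,
$$\sum_{k=1}^K\langle\nu_k-w_k,\xi_k\rangle\le3\sqrt{\mathcal E}\qquad\text{and}\qquad\sum_{k=1}^K\|\xi_k\|^2\le49\,\mathcal E .$$

**Theorem 1.** For any forecasts and any compared policies, Algorithm 1 satisfies
$$\operatorname{D-Regret}_T(\pi^c_{1:T})\le22\tau+173\sqrt{\mathcal E\cdot\min\{K,\ \kappa(1+\bar P_T)\}}.$$

### 3.3 Minimax Dynamic Regret

By Lemma 1, $\mathcal T_c$ is a contraction on $\mathbb R^X$ modulo constants. Hence there is a bias vector $h(c)$, unique up to a constant, for which $\mathcal T_ch(c)-h(c)$ is constant. Lemma 1 also gives
$$\operatorname{sp}(h(c)-h(c'))\le\frac{\operatorname{sp}(c-c')}{1-\gamma}.\tag{9}$$
Let $\bar\ell_k$ be the average loss function over block $k$. We forecast that the latest average will persist:
$$f_k=(\bar\ell_{k-1},\dots,\bar\ell_{k-1},h(\bar\ell_{k-1})).\tag{10}$$
Taking $c'=0$ in (9) shows that this is a valid forecast.

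**Theorem 2.** With the forecasts (10), Algorithm 1 satisfies, for all losses and all compared policies,
$$\operatorname{D-Regret}_T(\pi^c_{1:T})\le O\Big(\tau+\sqrt{W_T\cdot\min\{T,\ \tau(1+\bar P_T)\log(|X||A|)\}}\Big).$$
The same bound holds with $\tau P_T$ in place of $\bar P_T$.

**Remark 1.** The proof of Theorem 8 of Zhao et al. (2022) assumes an occupancy measure with all entries at least $1/T$, which forces $|X||A|\le T$. In that range Theorem 2 implies their bound, even with the crude estimate $W_T\le T$.

Our lower bound applies to every learner, including randomized and history-dependent ones.

**Theorem 3.** For every $\tau\ge1$ and integer $R\ge1$, there is an MDP satisfying Definition 1, with $|X|=2^R\lceil\tau\rceil+2$ and $|A|=2^R+1$, that has the following property. Let $T\ge6\tau$, $W\in[0,T]$ and $\rho\ge0$. For every learner, there are losses with $\max\{\tau^2V_T,Q_T\}\le W$ and compared policies with $P_T\le\rho$ and $\bar P_T\le\tau\rho$, such that
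$$\operatorname{D-Regret}_T(\pi^c_{1:T})\ge\Omega\Big(\tau+\sqrt{W\cdot\min\{T,\ \tau(1+\tau\rho)R\}}\Big).$$

**Remark 2.** If $2^R\ge\tau$, then $\log(|X||A|)=O(R)$, and Theorems 2 and 3 agree up to a universal constant. For smaller $R$ they agree up to a factor $O(\sqrt{\log(2\tau)})$. The choice $W=\min\{T,\tau^2V\}$ gives the rate in the abstract under a budget $V_T\le V$.

### 3.4 More Adaptive Results

Now let $m_1,\dots,m_T\in[0,1]^{X\times A}$ be arbitrary predictions of the losses, fixed in advance. Put $m_t=0$ for $t>T$, and let $E_T=\sum_{t\le T}\|\ell_t-m_t\|_\infty^2$. The learner has *window* $L$ if it knows $m_1,\dots,m_{t+L-1}$ before acting in round $t$. With $n_0=\lceil\tau\ln(T/\tau)\rceil$, define
$$f_k=\big(m_{kB+1},\dots,m_{kB+B},\ \mathcal T_{m_{kB+B+1}}\cdots\mathcal T_{m_{kB+B+n_0}}0\big).\tag{11}$$

**Theorem 4.** With window $L\ge B+n_0$ and the forecasts (11), Algorithm 1 satisfies
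$$\operatorname{D-Regret}_T(\pi^c_{1:T})\le O\Big(\tau+\sqrt{E_T\cdot\min\{T,\ \tau(1+\bar P_T)\log(|X||A|)\}}\Big).$$

Exact predictions therefore give regret $O(\tau)$ against every policy sequence. This is impossible with a much shorter window.

**Theorem 5.** For every $\tau\ge1$ and integer $L\ge0$, there is an MDP satisfying Definition 1 with the following property. For every $T\ge12\tau+2L$ and every learner with exact predictions and window $L$, some loss sequence forces regret $\Omega(e^{-L/\tau}\sqrt{\tau T})$ against a fixed policy.

**Remark 3.** Guaranteeing regret $O(\tau)$ under exact predictions thus requires $L\ge\frac\tau2\ln(T/\tau)-O(\tau)$. The square-root term in Theorem 4 is also optimal in the sense of Remark 2, because the corresponding instance of Theorem 3 has $E_T\le W$ for $m_t\equiv1/2$.

## 4 Conclusion

Uniformly mixing online MDPs admit dynamic regret bounds that adapt to the variation, the variance, or the prediction error of the losses. We determined their minimax rates, which settles the adaptivity question of Zhao et al. (2022). Our results concern expected regret, an oblivious adversary, full information and a known kernel. The hard instances have $\Omega(\tau)$ states, so smaller MDPs might allow a better dependence on $\tau$.

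## Appendix A. Useful Lemmas

We use the following standard facts.

**(F1)** For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994).

**(F2)** Let $D$ be a Bregman divergence, and let $w^+$ minimize $\eta\langle\cdot,g\rangle+D(\cdot,w)$ over a convex set. Every $u$ in that set satisfies $\eta\langle w^+-u,g\rangle\le D(u,w)-D(u,w^+)-D(w^+,w)$ (Chen and Teboulle, 1993).

**(F3)** If $G_s>0$ and $\Gamma_s^2=\sum_{r\le s}G_r^2$, then $\sum_{s\le n}G_s^2/\Gamma_s\le2\Gamma_n$ (Auer et al., 2002).

**(F4)** Projected gradient descent on $[0,1]$, with nonincreasing steps $\eta_s$ and derivatives bounded by $G_s$, has static regret at most $1/(2\eta_n)+\frac12\sum_s\eta_sG_s^2$ (Zinkevich, 2003).

**(F5)** Independent uniform signs $\sigma_k$ satisfy $\mathbb E|\sum_k\sigma_kc_k|\ge(\frac12\sum_kc_k^2)^{1/2}$ (Szarek, 1976).

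## Appendix B. Proofs for Section 3.2 (Reduction)

### B.1 Path Length of the Comparator's Trajectory

Set $\pi^c_{T+1}=\pi^c_T$, and let $u_t$ be the law of $(x^c_t,a^c_t)$ for $t\le T+1$.

**Lemma 4.** For every arithmetic progression $t_1<t_2<\cdots$ in $[T+1]$ with difference $2B$,
$$1+\sum_j\|u_{t_{j+1}}-u_{t_j}\|_1\le6(1+\bar P_T).$$
The same holds for the state marginals.

*Proof.* Write $q_t=q^{\pi^c_t}$ and $b_t=\|u_t-q_t\|_1$. Both distributions use the policy $\pi^c_t$, so $b_t$ is also the distance between their state marginals. Definition 1 and the stationarity of $q_{t-1}$ give $b_t\le\gamma b_{t-1}+\Delta_t$, where $\Delta_t=\|q_t-q_{t-1}\|_1$. With $\Delta_1=2$ we get $b_t\le\sum_{s\le t}\gamma^{t-s}\Delta_s$. Hence
$$\sum_jb_{t_j}\le\frac{2+\bar P_T}{1-\gamma^{2B}}\le\tfrac54(2+\bar P_T).$$
By the triangle inequality, the path length along the progression is at most $\bar P_T+2\sum_jb_{t_j}\le5+\frac72\bar P_T$. Taking marginals does not increase $\ell_1$ distances. ∎

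### B.2 Proof of Lemma 1

Let $z=\mathcal T_cv-\mathcal T_{c'}v'$ and fix states $x\ne x'$. Let $a$ attain the minimum in $(\mathcal T_{c'}v')(x)$, and let $a'$ attain it in $(\mathcal T_cv)(x')$. Then
$$z(x)-z(x')\le\operatorname{sp}(c-c')+\langle P(\cdot|x,a)-P(\cdot|x',a'),\,v-v'\rangle .$$
Since $x\ne x'$, some policy plays $a$ at $x$ and $a'$ at $x'$. Definition 1, applied to this policy and the two point masses, gives $\|P(\cdot|x,a)-P(\cdot|x',a')\|_1\le2\gamma$. The last term is therefore at most $\gamma\operatorname{sp}(v-v')$. ∎

### B.3 Proof of Lemma 2

Let $G_s=\operatorname{sp}(g_s)$. The algorithm makes no update when $G_s=0$. Such rounds contribute no regret, and deleting them cannot increase the path length, so we assume $G_s>0$. Subtracting a constant from $g_s$, we may also assume $\|g_s\|_\infty=G_s/2$. Put
$$\Gamma_s^2=\sum_{r\le s}G_r^2,\qquad\Gamma=\Gamma_n,\qquad\Lambda=1+\sum_{s\ge2}\|u_s-u_{s-1}\|_1\le2n .$$

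**Upper bound of base-regret.** Let $p=\kappa/(\kappa-1)$ and $\psi=\frac12\|\cdot\|_p^2$, with Bregman divergence $D$. On the simplex, $\nabla\psi(w)_i=w_i^{p-1}\|w\|_p^{2-p}\in[0,1]$. Therefore
$$0\le D(u,w)=\psi(u)+\psi(w)-\langle\nabla\psi(w),u\rangle\le1,$$
and $D(\cdot,w)$ is $1$-Lipschitz in $\ell_1$ on the simplex.

For $1\le j\le N=\lceil\log_2(2n)\rceil$, base-learner $j$ starts anywhere in $\mathcal K$ and updates
$$w^j_{s+1}=\arg\min_{w\in\mathcal K}\ \eta_s\langle w,g_s\rangle+D(w,w^j_s),\qquad\eta_s=\frac{2^j}{\sqrt\kappa\,\Gamma_s}.$$
The dual norm satisfies $\|g_s\|_\kappa\le eG_s/2\le\sqrt2\,G_s$, and $p-1\ge1/\kappa$. So (F1), (F2) and Young's inequality give
$$\langle w^j_s-u_s,g_s\rangle\le\frac{D(u_s,w^j_s)-D(u_s,w^j_{s+1})}{\eta_s}+\eta_s\kappa G_s^2 .$$
Set $u_{n+1}=u_n$ and $D_s=D(u_s,w^j_s)$. The numerator is at most $D_s-D_{s+1}+\|u_{s+1}-u_s\|_1$. Since $D_s\in[0,1]$ and $\eta_s$ is nonincreasing, the fractions sum to at most $\Lambda/\eta_n$. By (F3), the regret of base-learner $j$ is at most $\sqrt\kappa\,\Gamma(2^{-j}\Lambda+2^{j+1})$.

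Some $j\in[N]$ satisfies $\sqrt\Lambda\le2^j\le2\sqrt\Lambda$. Its regret is at most $5\sqrt{\kappa\Lambda}\,\Gamma$.

**Upper bound of meta-regret.** Define $v^N_s=w^N_s$ and $v^i_s=(1-\lambda^i_s)w^i_s+\lambda^i_sv^{i+1}_s$ for $i<N$. The output is $w_s=v^1_s$. Each $\lambda^i_s\in[0,1]$ is updated by projected gradient descent on $\langle v^i_s,g_s\rangle$ with step $1/\Gamma_s$.

The derivatives are bounded by $G_s$. By (F3) and (F4), the total loss of $v^i$ exceeds that of either $w^i$ or $v^{i+1}$ by at most $\frac32\Gamma$. The regret of the output against base-learner $j$ is thus at most $\frac32j\Gamma$. This is at most $\frac32\sqrt\Lambda\,\Gamma$, since $j\le2^{j-1}\le\sqrt\Lambda$. Adding the two bounds proves the lemma. ∎

### B.4 Proof of Lemma 3

Put $r_k=\delta_kS_{k-1}$ for $k\le K$, and $\delta_{K+1}=r_{K+1}=0$.

**Size of the perturbation.** Let $d_i=\frac12\|\nu_{k,i}-w_{k,i}\|_1$. By the chain rule, $y_{k,i}=\frac12S_{k-1}\omega_id_is_i$, where $s_i$ is a subgradient of $\|\cdot\|_1$ at $\nu_{k,i}-w_{k,i}$. Thus $\|s_i\|_\infty\le1$ and $\langle s_i,\nu_{k,i}-w_{k,i}\rangle=2d_i$. In particular $\operatorname{sp}(y_{k,i})\le S_{k-1}\omega_id_i$. Summing over $i$,
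$$\|y_k\|\le r_k,\qquad\langle\nu_k-w_k,y_k\rangle=\delta_kr_k.\tag{12}$$

**Effect on the value function.** Iterating Lemma 1 and applying Cauchy–Schwarz,
$$\sqrt2\operatorname{sp}(U_k-J(f_k))\le\sqrt2\sum_{i=1}^{B+1}\gamma^{i-1}\operatorname{sp}(y_{k,i})\le\|y_k\|\Big(\frac1{B(1-\gamma^2)}+\gamma^{2B}\Big)^{1/2}\le\frac{\|y_k\|}2 .$$
The last step uses $3/16+e^{-16}\le1/4$. The left side equals $\|(0,\dots,0,U_k-J(f_k))\|$. Using this at index $k+1$ in (7), together with the definition of $e_k$, gives
$$\|\xi_k+y_k\|\le e_k+r_{k+1}/2.\tag{13}$$

**Energy inequality.** Write (8) as $S_k=(1-\theta)S_{k-1}+\sqrt\theta\cdot\sqrt8\,e_k$, with $\theta=\delta_k^2/2$. Cauchy–Schwarz yields
$$S_k^2\le(1-\theta)S_{k-1}^2+8e_k^2=S_{k-1}^2-r_k^2/2+8e_k^2 .$$
Summing over $k$,
$$S_K^2+\tfrac12\sum_kr_k^2\le8\mathcal E.\tag{14}$$
By (12) and (13), $\|\xi_k\|\le e_k+r_k+r_{k+1}/2$. Minkowski's inequality and (14) then give $(\sum_k\|\xi_k\|^2)^{1/2}\le(1+4+2)\sqrt{\mathcal E}$. This is the second claim.

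**Tracking error.** By (5), (12) and (13),
$$\langle\nu_k-w_k,\xi_k\rangle\le\delta_ke_k+\tfrac12\delta_kr_{k+1}-\delta_kr_k .$$
Using $S_k\le S_{k-1}+2\delta_ke_k$ and $\delta_k\le1$,
$$\delta_kr_{k+1}=\delta_k\delta_{k+1}S_k\le\tfrac12\delta_k^2S_k+\tfrac12\delta_{k+1}^2S_k\le\tfrac12\delta_kr_k+\delta_ke_k+\tfrac12\delta_{k+1}r_{k+1}.$$
Hence $\sum_k\delta_kr_{k+1}\le\sum_k\delta_kr_k+\sum_k\delta_ke_k$. Since $S_k-S_{k-1}=2\delta_ke_k-\frac12\delta_kr_k$, we conclude that
$$\sum_k\langle\nu_k-w_k,\xi_k\rangle\le\sum_k\big(\tfrac32\delta_ke_k-\tfrac12\delta_kr_k\big)\le S_K\le3\sqrt{\mathcal E}.\qquad∎$$

### B.5 Proof of Theorem 1

Let $\nu^c_k$ be the comparator's flow in block $k$ and $\mu^c_k$ its initial state distribution. Let $\mathrm{Reg}_k$ be the contribution of block $k$ to (1).

**Regret decomposition.** By (4) and the choice of $y_k$,
$$\langle\nu_k,f_k+y_k\rangle=\langle\mu_k,U_k\rangle,\qquad\langle\nu^c_k,f_k+y_k\rangle\ge\langle\mu^c_k,U_k\rangle .$$
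Substituting these into (7),
$$\mathrm{Reg}_k\le\langle\nu_k-\nu^c_k,\xi_k\rangle+\langle\mu_k-\mu^c_k,U_k\rangle-\langle\mu_{k+1}-\mu^c_{k+1},U_{k+1}\rangle .$$
The last two terms telescope. Since $y_1=y_{K+1}=0$, we have $U_1=J(f_1)$ and $U_{K+1}=J(f_{K+1})$. Lemma 1 gives $\operatorname{sp}(\mathcal T_cv)\le1+\gamma\operatorname{sp}(v)$ for costs in $[0,1]$, so both vectors have span at most $1/(1-\gamma)\le2\tau$. Fewer than $2B\le18\tau$ rounds lie outside blocks $1,\dots,K$. Therefore
$$\operatorname{D-Regret}_T\le22\tau+\underbrace{\sum_k\langle\nu_k-w_k,\xi_k\rangle}_{\text{tracking error}}+\underbrace{\sum_k\langle w_k-\nu^c_k,\xi_k\rangle}_{\text{reference regret}}.\tag{15}$$

**Upper bound of reference regret.** For a coordinate $i$ and a parity $b$, let $\Gamma_{i,b}^2=\sum_{k\equiv b\ (\mathrm{mod}\ 2)}\operatorname{sp}(\xi_{k,i})^2$. Lemma 2 holds for every loss sequence, so it applies although $\xi_k$ depends on $w_k$. Together with Lemma 4, it bounds the regret of copy $(i,b)$ by $7\sqrt{6\kappa(1+\bar P_T)}\,\Gamma_{i,b}$. Since $\sum_{i,b}\omega_i=2$, Cauchy–Schwarz and Lemma 3 give
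$$\sum_{i,b}\Gamma_{i,b}\le\Big(2\sum_k\|\xi_k\|^2\Big)^{1/2}\le7\sqrt{2\mathcal E}.$$
The reference regret is thus at most $170\sqrt{\kappa(1+\bar P_T)\mathcal E}$. By (5), it is also at most $\sum_k\|\xi_k\|\le7\sqrt{K\mathcal E}$.

**Upper bound of overall dynamic regret.** The tracking error is at most $3\sqrt{\mathcal E}$ by Lemma 3. Substituting into (15) and using $\min\{K,\kappa(1+\bar P_T)\}\ge1$ proves the theorem. ∎

## Appendix C. Proofs for Section 3.3 (Minimax Dynamic Regret)

### C.1 Proof of Theorem 2

For the forecasts (10), $J(f_{k+1})$ equals $h(\bar\ell_k)$ up to a constant. By (9) and Jensen's inequality,
$$\operatorname{sp}\big(h(\bar\ell_k)-h(\bar\ell_{k-1})\big)^2\le\frac{4\tau^2}B\sum_{i=1}^B\operatorname{sp}(\ell_{kB+i}-\bar\ell_{k-1})^2 .$$
Since $2B+8\tau^2/B\le19\tau$ and $\operatorname{sp}(\cdot)\le2\|\cdot\|_\infty$,
$$e_k^2\le76\tau\sum_{i=1}^B\|\ell_{kB+i}-\bar\ell_{k-1}\|_\infty^2 .$$

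Let $\theta_{1:T}$ attain the minimum in (2). Let $\Theta_k$ be the sum of $\|\theta_r-\theta_{r-1}\|_\infty^2$ over pairs of consecutive rounds in the union of blocks $k-1$ and $k$. For $t$ in block $k$ and $s$ in block $k-1$,
$$\|\ell_t-\ell_s\|_\infty^2\le3\|\ell_t-\theta_t\|_\infty^2+3\|\ell_s-\theta_s\|_\infty^2+6B\,\Theta_k .$$
Average over $s$, apply Jensen's inequality, and sum over $t$ and $k$. Each increment of $\theta$ appears in at most two of the $\Theta_k$, so
$$\sum_{k,i}\|\ell_{kB+i}-\bar\ell_{k-1}\|_\infty^2\le6\sum_t\|\ell_t-\theta_t\|_\infty^2+12B^2\sum_{t\ge2}\|\theta_t-\theta_{t-1}\|_\infty^2\le972\,W_T .$$
Thus $\mathcal E=O(\tau W_T)$. Theorem 1 with $K\le T/\tau$ gives the first claim, and (3) gives the second. ∎

### C.2 Proof of Theorem 3

We allow the learner exact predictions with window $L$, so that the construction also serves for Theorem 5. Theorem 3 is the case $L=0$. As in Zhang et al. (2018), the comparator is constant on each of several segments.

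**The MDP.** Put $n=\lceil\tau\rceil$ and $D=n+L$. The states are a start state, a hub, and a corridor $(j,1),\dots,(j,D)$ for each $j\in\{\pm1\}^R$. The actions are these vectors $j$ and one further action, *wait*. The initial state is the start state or the hub, each with probability $1/2$.

In every round the process *resets* to the hub with probability $1-\gamma$, independently of everything else. If there is no reset, it moves as follows.

- From the hub or the start state, action $j$ leads to $(j,1)$.
- The action *wait* stays at the hub. At the start state it acts as one fixed action $j$.
- From $(j,i)$, every action leads to $(j,\min\{i+1,D\})$.

The resets ensure that Definition 1 holds.

**The losses.** Divide time into epochs of $n$ rounds. Take positive integers $M$, $H$ and $r\le R$, to be chosen below. Form $M$ consecutive segments. Each consists of $2+\lceil L/n\rceil$ idle epochs followed by $r$ groups of $H$ active epochs. Every active epoch $k$ receives an independent uniform sign $\sigma_k$.

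Let $\varepsilon=\frac12\sqrt{W/T}$ and $\varphi(i)=\min\{i,n+1-i\}/n$. Note that $\sum_{i=1}^n\varphi(i)\ge n/4$. In the $i$-th round of an active epoch $k$ in group $l$, every action at $(j,D)$ has loss
$$\tfrac12+\varepsilon\,\sigma_k\,j_l\,\varphi(i).$$
All other losses equal $1/2$, including those after the last segment. Every loss is within $\varepsilon\le1/2$ of $1/2$, and consecutive loss functions differ by at most $2\varepsilon/n$. Hence $Q_T\le W$ and $\tau^2V_T\le W$.

**Loss of the learner.** No corridor end can be occupied in a round $t\le D$. For $t>D$, we have $x_t=(j,D)$ exactly when $x_{t-D+1}$ lies in corridor $j$ and no reset occurs in rounds $t-D+1,\dots,t-1$. This event depends on the losses only through rounds up to $t-D+L-1=t-n-1$. It is therefore independent of the sign of the epoch containing $t$. Averaged over the signs, the learner's expected loss is exactly $T/2$.

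**Loss of the comparator.** In segment $g$, the comparator at the hub plays an action $j^g$ with probability $1-\gamma$ and waits otherwise. At other states it always plays *wait*. It keeps its last policy after segment $M$. The vector $j^g$ will depend only on the signs of segment $g$. There are at most $M-1$ policy changes, and $1-\gamma\le1/\tau$, so
$$P_T\le2(M-1)/\tau,\qquad\bar P_T\le2(M-1).\tag{16}$$

The probability $\alpha_t$ that the comparator is at the hub satisfies $\alpha_1=1/2$ and $\alpha_{t+1}=1-\gamma+\gamma^2\alpha_t$. It does not depend on the signs. By induction $\alpha_t\ge1/2$, because $1-\gamma+\gamma^2/2\ge1/2$.

Let segment $g$ begin in round $t_g$, and let $t$ be an active round in it. The probability that the comparator is at a corridor end in round $t$, having entered that corridor from the hub during segment $g$, is
$$\beta_t=\sum_{s=t_g}^{t-D}\alpha_s(1-\gamma)\gamma^{t-s}\ \ge\ \tfrac12\gamma^{D}(1-\gamma^n)\ \ge\ \frac{\gamma^L}{20}.$$
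Here we used $t-t_g\ge D+n$ and $\gamma^n\in[e^{-2},e^{-1}]$. The number $\beta_t$ does not depend on the signs, and the corridor in question is $j^g$.

Any other mass at a corridor end came from the start state or entered in an earlier segment. That mass is independent of the signs of segment $g$, so its deviation from loss $1/2$ has mean zero.

For an active epoch $k$ with rounds $t_1,\dots,t_n$, put
$$c_k=\varepsilon\sum_{i=1}^n\beta_{t_i}\varphi(i)\ge\frac{\varepsilon n\gamma^L}{80}.$$
Let $Z_{g,l}=\sum_k\sigma_kc_k$, where the sum is over group $l$ of segment $g$. Choose $j^g$ so that $j^g_lZ_{g,l}=-|Z_{g,l}|$ for all $l\le r$. Averaged over the signs, the comparator's expected loss is $T/2-\sum_{g,l}\mathbb E|Z_{g,l}|$. By (F5), some realization of the signs satisfies
$$\operatorname{D-Regret}_T\ge Mr\sqrt{H/2}\cdot\frac{\varepsilon n\gamma^L}{80}.\tag{17}$$

**Choice of parameters.** Let $L=0$ and $N=\lfloor T/(3n)\rfloor$. Since $T\ge6\tau\ge3n$, we have $N\ge1$ and $N\ge T/(6n)$. Take
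$$r=\min\{R,N\},\qquad M=\min\big\{\lfloor1+\tau\rho/2\rfloor,\ \lfloor N/r\rfloor\big\},\qquad H=\Big\lfloor\frac N{Mr}\Big\rfloor .$$
The construction uses $M(2+rH)\le3N$ epochs, so it fits into $T$ rounds. By (16), both path-length constraints hold. Moreover $MrH\ge N/2$ and $Mr\ge\frac14\min\{N,R(1+\tau\rho)\}$. Thus (17) is at least
$$\Omega\Big(\varepsilon n\sqrt{N\min\{N,\ R(1+\tau\rho)\}}\Big)=\Omega\Big(\sqrt{W\min\{T,\ \tau R(1+\tau\rho)\}}\Big).$$

**The additive term.** Use the same MDP with $L=0$, and draw a single uniform sign $\sigma$. In every round give $(j,D)$ the loss $(1+\sigma j_1)/2$ and all other states the loss $1/2$. Then $V_T=Q_T=0$. The comparator always plays one fixed $j$ with $j_1=-\sigma$.

Couple the two trajectories through the same initial state and the same resets. Whenever the learner is at a corridor end, so is the comparator, with loss $0$. In the other rounds the learner pays $1/2$ and the comparator pays at most $1/2$. So the comparator never pays more than the learner.

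The learner's first action is independent of $\sigma$. With probability at least $\gamma^{2n}/4\ge e^{-4}/4$, it begins at the start state, enters a corridor with $j_1=\sigma$, and is not reset for $2n$ rounds. It then pays $1$ more than the comparator in each of rounds $n+1,\dots,2n$. For some $\sigma$, the regret is therefore $\Omega(\tau)$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## Appendix D. Proofs for Section 3.4 (More Adaptive Results)

### D.1 Proof of Theorem 4

The forecast (11) uses predictions up to round $kB+B+n_0$, which are available in round $kB+1$. By Lemma 1, any composition of the operators $\mathcal T_{m_t}$ maps $0$ to a vector of span at most $1/(1-\gamma)\le2\tau$. So the forecast is valid.

The vectors $f_{k,B+1}$ and $J(f_{k+1})$ are obtained by applying the same $n_0$ operators to $0$ and to a vector of span at most $2\tau$, respectively. Lemma 1 gives
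$$\operatorname{sp}\big(J(f_{k+1})-f_{k,B+1}\big)\le2\tau\gamma^{n_0}\le2\tau^2/T .$$
Using $K\le T/(8\tau)$,
$$\mathcal E\le8BE_T+8K\tau^4/T^2\le72\,\tau E_T+\tau^3/T .$$
In Theorem 1, the term $\tau^3/T$ contributes at most $173\sqrt{K\tau^3/T}=O(\tau)$. The term $72\tau E_T$ gives the stated square-root term. ∎

### D.2 Proof of Theorem 5

Use the construction of Appendix C.2 with $R=r=M=1$, $W=T$ and $H=\lfloor T/n\rfloor-2-\lceil L/n\rceil$. The comparator is then a fixed policy and $\varepsilon=1/2$. The assumption on $T$ gives $4n+L\le2T/3$, so
$$H\ge\frac{T-4n-L}{n}\ge\frac{T}{3n}.$$
Inequality (17) now yields regret $\Omega(\gamma^L\sqrt{nT})=\Omega(e^{-L/\tau}\sqrt{\tau T})$. ∎
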